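\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Improved tree bounds on pseudocodeword weights for non-binary LDPC codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tree bound $T(d,g)$ on the minimum pseudocodeword weight is improved for $q$-ary LDPC codes of constant left degree $d\ge3$ and girth $g\ge6$. On the $q$-ary symmetric channel, with unity edge weights and with $q$ and $g/2$ odd, the minimum weight is shown to be at least $(4/3-o(1))T(d,g)$ as $T(d,g)\to\infty$. For girth six the best possible bound is determined to within one, which shows that $4/3$ cannot be increased. For invertible edge weights that make all shortest cycles non-singular, the factors $4/3$ ($g/2$ odd) and $2d/(d+1)$ ($g/2$ even) are obtained as $g\to\infty$. On the AWGN channel with $q$-PAM, for unity edge weights over $\mathbb{Z}_q$ and $q\ge3$, the tree bound is improved for every girth, by a factor that tends to $\lceil q^2/2\rceil/2$ as $g\to\infty$ with $q$ fixed.
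\end{abstract}

\section{Introduction}

Low density parity check (LDPC) codes are decoded by algorithms that work locally on a constraint graph. Such an algorithm cannot tell the graph from its finite covers, so the codewords of the covers, called pseudocodewords, compete with the transmitted word \cite{ko03}. Their minimum weight $w_{\min}$ is therefore a basic parameter for iterative and linear programming decoding. For binary codes of left degree $d$ and girth $g$, Tanner's tree bound $T(d,g)$ on the minimum distance \cite{ta81} also bounds $w_{\min}$ \cite{ks07}, and the case of equality on the additive white Gaussian noise (AWGN) channel is described in \cite{xf08}. In \cite{ksr06}, Kelley, Sridhara and Rosenthal prove $w_{\min}\ge T(d,g)$ for $q$-ary codes with unity edge weights, on the $q$-ary symmetric channel and on the AWGN channel with pulse amplitude modulation ($q$-PAM); see also \cite{ksr07}. They remark that the first of these bounds is loose. Their constraint inequalities, like those used for phase shift keying in \cite{sf08}, record only whether a symbol is zero.

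The values of the non-zero symbols have been exploited in other settings. For the dual code of a projective plane of order $s$, in odd characteristic $p$ dividing $s$, the minimum distance is at least $4s/3+2$ \cite{sa79}, and in fact at least $2(s+1-s/p)$ \cite{bi02}. These results concern codewords and girth six. In \cite{lx13}, the alternation of signs between the layers of the tree is used to improve the tree bound for real null vectors when $g/2$ is odd. That proof relies on the balance between positive and negative entries, which is lost over a finite alphabet. Finally, $T(d,g)$ is the Moore bound for $d$-regular graphs of girth $g/2$, which has recently been improved by lower order terms for girths $7$ and $11$ \cite{ga26}.

In this paper, we improve the bounds of \cite{ksr06} by constant factors. Our main result is that, in the setting of \cite{ksr06} with $d\ge3$ and with $q$ and $g/2$ odd,
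\[
w_{\min}\ge\big(\tfrac43-o(1)\big)\,T(d,g)
\]
on the $q$-ary symmetric channel as soon as either $d$ or $g$ tends to infinity. Graphs of girth six show that the constant is best possible. Neither parity condition can be dropped.

Section II recalls the tree bound. Section III contains two bounds for the $q$-ary symmetric channel, one suited to large degree and the other to large girth. The second also covers even $q$ and even $g/2$, provided that the edge weights make all shortest cycles non-singular. We then combine the two bounds, discuss their tightness, and treat $q$-PAM. Section IV lists some open questions. Only pseudocodewords of finite covers are considered.

\section{The tree bound}

Throughout, $G$ is a $d$-left regular bipartite constraint graph with $d\ge3$ and finite girth $g\ge6$. We write
\[
b=d-1,\qquad k=\lfloor g/4\rfloor,\qquad \delta=g/2-2k\in\{0,1\},
\]
and we set $t_0=1$ and $t_j=db^{j-1}$ for $j\ge1$.

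\begin{definition}
Let $\ell_j=t_j$ for $0\le j\le k$, except that $\ell_k=b^{k-1}$ when $g/2$ is even. The tree bound is
\begin{equation}
T=T(d,g)=\sum_{j=0}^k\ell_j=2\sum_{j=0}^{k-1}b^j+\delta b^k .
\label{tree}
\end{equation}
\end{definition}

The following is the result to be improved. The two weights in it are defined in the next section.

\begin{theorem}[\cite{ksr06}]
{\em If $G$ has unity edge weights and represents a $q$-ary LDPC code, then $w_{\min}\ge T(d,g)$ on the $q$-ary symmetric channel and on the AWGN channel with $q$-PAM.}
\label{old}
\end{theorem}

\section{Non-binary LDPC codes}

The alphabet is a commutative ring $R$ with identity and with $q\ge2$ elements, such as $GF(q)$ or $\mathbb{Z}_q$. The edge between a constraint node $c$ and a variable node $u$ carries an invertible weight $h_{c,u}\in R$. A codeword assigns values $a(u)\in R$ so that $\sum_u h_{c,u}a(u)=0$ at every $c$. The edge weights are called unity if they all equal $1$.

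\subsection{Pseudocodewords and their weights}

Let $\hat G$ be a cover of $G$ of finite degree $M$, with the inherited edge weights, and let $a$ be a non-zero codeword of $\hat G$. The $M$ copies of a variable node $i$ form its cloud. The pseudocodeword of $a$ is the matrix $F=(f_{i,m})$, where $f_{i,m}$ is the proportion of this cloud on which $a$ takes the value $m$. Put
\[
x_i=1-f_{i,0},\qquad X=\sum_i x_i>0 .
\]

\begin{definition}[\cite{ksr06}]
In each row $i$, choose $m_i\ne0$ with $f_{i,m_i}$ maximal. Add rows to a set $E$, in decreasing order of $f_{i,m_i}$, until $\sum_{i\in E}f_{i,m_i}\ge\sum_{i\notin E}x_i$, that is, until
\begin{equation}
\sum_{i\in E}(x_i+f_{i,m_i})\ge X .
\label{fail}
\end{equation}
Let $e=|E|$. The weight $w_{qSC}(F)$ on the $q$-ary symmetric channel is $2e$ if (\ref{fail}) is an equality, and $2e-1$ otherwise.
\end{definition}

Our lower bounds use only (\ref{fail}), so they do not depend on how ties are broken. The weight of a codeword of $G$ is its Hamming weight, so they also bound the minimum distance.

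\begin{definition}[\cite{ksr06}]
Let $R=\mathbb{Z}_q$, identified with the signal set $\{0,1,\dots,q-1\}$. The weight of $F$ on the AWGN channel with $q$-PAM is
\[
w_{PAM}(F)=\frac{\big(\sum_i\sum_m f_{i,m}m^2\big)^2}{\sum_i\big(\sum_m f_{i,m}m\big)^2}.
\]
\end{definition}

Both weights are measured from the all-zero codeword. On either channel, $w_{\min}$ is the infimum of the weights of the non-zero pseudocodewords.

\subsection{Bound on the $q$-ary symmetric channel for odd $q$}

In this subsection, $q$ is odd and the edge weights are unity. No non-zero symbol equals its negative, so $R\setminus\{0\}$ is a disjoint union $P\cup(-P)$. Define
\[
y_i^+=x_i+\sum_{m\in P}f_{i,m},\qquad y_i^-=x_i+\sum_{m\in -P}f_{i,m}.
\]
Then $y_i^++y_i^-=3x_i$, each of $y_i^+$ and $y_i^-$ is at most twice the other, and $x_i+f_{i,m}\le\max(y_i^+,y_i^-)$ for $m\ne0$. For $q=3$, inequalities of the following kind occur in Skachek's description of the ternary fundamental cone \cite{sk10}.

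\begin{lemma}
{\em Let $u$ be a neighbor of a constraint node, and let $i$ range over the neighbors of that node. Then
\begin{equation}
y_u^+\le\sum_{i\ne u}y_i^-,\qquad y_u^-\le\sum_{i\ne u}y_i^+,
\label{one}
\end{equation}
and for any other neighbor $v$,
\begin{equation}
y_v^+\le y_u^-+2\sum_{i\ne u,v}y_i^+ .
\label{two}
\end{equation}}
\end{lemma}

\begin{IEEEproof}
Let $\alpha(m)$ be $2$ on $P$, $1$ on $-P$, and $0$ at $0$. Then $y_i^{\pm}$ is the average of $\alpha(\pm a)$ over the cloud of $i$. Consider one copy of the constraint node, whose neighbors have values $a_i$ with $\sum_ia_i=0$. We claim that
\[
\alpha(a_u)\le\sum_{i\ne u}\alpha(-a_i).
\]
If at most one $a_i$ with $i\ne u$ is non-zero, the two sides are equal. Otherwise the right side is at least $2$. Similarly,
\[
\alpha(a_v)\le\alpha(-a_u)+2\sum_{i\ne u,v}\alpha(a_i),
\]
because either the last term is at least $2$, or $a_v=-a_u$. Averaging over the $M$ copies gives (\ref{two}) and the first part of (\ref{one}). The second part follows on replacing $a$ by $-a$.
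\end{IEEEproof}

\begin{theorem}
{\em Let $G$ have unity edge weights, and let $q$ and $g/2$ be odd. Then, on the $q$-ary symmetric channel,
\[
w_{\min}\ge T(d,g)+\tfrac13(d-1)^{\frac{g-2}{4}}-1 .
\]
The inequality is strict when $k=\frac{g-2}{4}$ is odd.}
\label{odd}
\end{theorem}

\begin{IEEEproof}
Fix $F$, and let $\tau=\max_iy_i^+$ and $\sigma=\max_iy_i^-$. Exchanging $P$ and $-P$ if necessary, we have $0<\sigma\le\tau\le2\sigma$. Put
\[
\Delta_i=\max(y_i^+-\sigma,0),\qquad \tilde y_i=y_i^+-\tfrac32\Delta_i,
\]
and $\Delta=\sum_i\Delta_i$. Call $i$ heavy if $\Delta_i>0$. A heavy node has $\tilde y_i=(3\sigma-y_i^+)/2\ge\sigma/2$. It follows that, for every $i$,
\begin{equation}
\tilde y_i\ge\tfrac12y_i^-,\qquad y_i^-\ge\tfrac12y_i^+\ge\tfrac12\tilde y_i .
\label{half}
\end{equation}

We first show that the second part of (\ref{one}) remains true with $\tilde y$ in place of $y^+$:
\begin{equation}
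y_u^-\le\sum_{i\ne u}\tilde y_i .
\label{trunc}
\end{equation}
If no neighbor $i\ne u$ is heavy, this is (\ref{one}). If at least two are heavy, the right side is at least $\sigma\ge y_u^-$. If $v$ is the only heavy one, then (\ref{two}) gives
\[
\sum_{i\ne u}\tilde y_i\ge\frac{3\sigma-y_v^+}{2}+\frac{y_v^+-y_u^-}{2}\ge\sigma\ge y_u^- .
\]
This proves (\ref{trunc}).

Now unfold $G$ as a tree from a variable node, and let $L_j$ be the layer of variable nodes at distance $2j$ from the root. As $g=4k+2$, no node occurs twice in $L_0,\dots,L_k$. We apply the first part of (\ref{one}) and (\ref{trunc}) at alternate layers of constraint nodes, using $\tilde y\le y^+$. For a first root, chosen with $y^+=\tau$, induction on $j$ gives
\[
\sum_{i\in L_j}y_i^-\ge t_j\tau\ \ (j\text{ odd}),\quad
\sum_{i\in L_j}\tilde y_i\ge t_j\tau\ \ (j\ge2\text{ even}).
\]
For a second root, chosen with $y^-=\sigma$, it gives
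\[
\sum_{i\in L_j}\tilde y_i\ge t_j\sigma\ \ (j\text{ odd}),\quad
\sum_{i\in L_j}y_i^-\ge t_j\sigma\ \ (j\text{ even}).
\]
Let $U$ be the sum of $t_0,\dots,t_k$ in which the terms with $k-j$ odd are halved. Since $t_j=b^j+b^{j-1}$ for $j\ge1$, we have $\sum_{j=0}^k(-1)^{k-j}t_j=b^k$, and hence
\[
\tfrac43U=T+\tfrac13b^k .
\]
We now add up the layers of each tree, using (\ref{half}) on those with $k-j$ odd.

\underline{Case:} $k$ odd. The first tree gives $\sum_iy_i^-\ge U\tau$, and the second gives $\sum_i\tilde y_i\ge U\sigma$.

\underline{Case:} $k$ even. The second tree gives $\sum_iy_i^-\ge U\sigma$. The root of the first tree has $\tilde y=\tau-\frac32(\tau-\sigma)$, so this tree gives $\sum_i\tilde y_i\ge U\tau-\frac32(\tau-\sigma)$. Here $3(\tau-\sigma)\le\tau+\sigma$, since $\tau\le2\sigma$.

Let $\epsilon=0$ for odd $k$ and $\epsilon=1$ for even $k$. In both cases,
\begin{equation}
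3X-\tfrac32\Delta=\sum_i(y_i^-+\tilde y_i)\ge\big(U-\tfrac{\epsilon}{2}\big)(\tau+\sigma).
\label{both}
\end{equation}
On the other hand, $x_i+f_{i,m_i}\le\min(\tau,\sigma+\Delta_i)$, so (\ref{fail}) implies
\begin{equation}
2X\le e(\tau+\sigma)+\Delta .
\label{upper}
\end{equation}
Combining (\ref{both}) and (\ref{upper}), we obtain $3e\ge2U-\epsilon$.

If $w_{qSC}(F)=2e$, then $w_{qSC}(F)\ge\frac43U-\frac23$. Otherwise (\ref{fail}) and (\ref{upper}) are strict. As $2U$ is an integer, we then have $3e\ge2U+1-\epsilon$, and
\[
w_{qSC}(F)=2e-1\ge\tfrac43U-1+\tfrac23(1-\epsilon).
\]
Both assertions follow.
\end{IEEEproof}

For example, the bound rises from $26$ to $31$ for $(d,g)=(5,10)$, and from $53$ to $62$ for $(d,g)=(4,14)$. The factor gained approaches $4/3$ for large $d$, but only $10/9$ for $d=3$ and large $g$. To reach $4/3$ at a fixed degree, we average over many roots in the cover.

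\subsection{Walks in a graph cover}

We return to arbitrary $q$ and arbitrary invertible edge weights. All walks below are non-backtracking, and the length of a walk is its number of edges.

\begin{lemma}
{\em If two different walks in $\hat G$ start in the same cloud and end at the same node, their lengths add up to at least $g$. If the sum is $g$, their projections together form a cycle of length $g$ in $G$, each edge of which is used once.}
\label{walks}
\end{lemma}

\begin{IEEEproof}
A walk in $\hat G$ is determined by its projection and its last node. The projections are therefore different walks with the same ends. This cannot happen in a forest, so their union contains a cycle. That cycle has at least $g$ edges, and both claims follow.
\end{IEEEproof}

Call a variable node $u$ of $\hat G$ active if $a(u)\ne0$, and let $N=MX$ be the number of active nodes. A constraint node with an active neighbor has at least two, since the edge weights are invertible. Call it simple if it has exactly two. From now on, walks start at a variable node, and all their variable nodes are active. A $j$-walk is a walk $u_0,c_1,u_1,\dots,c_j,u_j$ of length $2j$.

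Define a random walk by choosing $u_0$ uniformly among the active nodes, and each further node uniformly among the permitted continuations. Let $s_j$ be the number of non-simple nodes among $c_1,\dots,c_{j-1}$. For an integer $\Lambda\ge1$, let $B_j(\Lambda)$ be the event that $c_j$ is not simple and $s_j<\Lambda$. The next lemma combines the stationarity of the non-backtracking walk, as used in \cite{ahl02}, with a standard property of hitting times.

\begin{lemma}
{\em The probability $\Pr B_j(\Lambda)$ is non-increasing in $j\ge1$, and is at most $\Lambda/j$.}
\label{stat}
\end{lemma}

\begin{IEEEproof}
The pairs $(u_{j-1},c_j)$ form a Markov chain on the $dN$ edges at active nodes, started from the uniform distribution. A transition first changes the variable node and then the constraint node. Each of these moves has a symmetric transition matrix, so the chain is stationary.

On $B_{j+1}(\Lambda)$, the node $c_{j+1}$ is not simple and fewer than $\Lambda$ of $c_2,\dots,c_j$ are non-simple. By stationarity, the latter event has probability $\Pr B_j(\Lambda)$. This proves monotonicity. At most $\Lambda$ of the events $B_j(\Lambda)$ can occur together, so their probabilities add up to at most $\Lambda$, and the bound follows.
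\end{IEEEproof}

\subsection{Bound on the $q$-ary symmetric channel for non-singular cycles}

The gain of a passage $u,c,u'$ is $-h_{c,u}h_{c,u'}^{-1}$, and the gain of a walk or cycle is the product of the gains of its passages. Along a $j$-walk whose constraint nodes are all simple, the last value of $a$ is the first value times the gain.

\begin{definition}
A cycle of $G$ with gain $\gamma$ is non-singular if $1-\gamma$ is invertible.
\end{definition}

Over a field, this is the full rank condition used for code design in \cite{pfd08}. With unity edge weights, a cycle of length $g$ has gain $(-1)^{g/2}$, so it is non-singular when $q$ and $g/2$ are odd.

\begin{theorem}
{\em Suppose that all cycles of length $g$ in $G$ are non-singular. Then, on the $q$-ary symmetric channel,
\[
w_{\min}+1>\sum_{j=0}^k\ell_j\max\Big(1,\frac{\rho j}{k}\Big)\ge\rho\Big(1-\frac2k\Big)T(d,g),
\]
where
\[
\rho=\begin{cases}4k/(3k+1),& g/2\text{ odd},\\ 2d/(d+1),& g/2\text{ even}.\end{cases}
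\]}
\label{nonsing}
\end{theorem}

\begin{IEEEproof}
Fix $F$. For $i\in E$, let $A_j(i)$ be the number of $j$-walks starting in the cloud of $i$. Call such a walk marked if $a(u_0)=m_i$ and all its constraint nodes are simple. Let $Z_j(i)$ be the number of marked ones, and let $A_j$ and $Z_j$ be the sums of these numbers over $i\in E$. By (\ref{fail}), $A_0+Z_0\ge N$, and so $A_0\ge N/2$.

We begin with the growth of these numbers. A $j$-walk can proceed to $t_{j+1}/t_j$ constraint nodes, each of which offers at least one extension. If the walk is marked, each offers either one marked extension or at least two extensions. Hence
\[
A_j\ge t_jA_0\ge t_jN/2,\qquad A_j+Z_j\ge t_jN .
\]
Put $\nu_j=1-Z_j/(t_jN)$, so that $A_j\ge t_jN\nu_j$. The random walk follows a given marked $j$-walk with probability $1/(t_jN)$. Thus $\nu_j$ is the probability that its initial $j$-walk is not marked. With $p_j=\Pr B_j(1)$, Lemma~\ref{stat} gives, for $j\ge1$,
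\[
\nu_{j+1}-\nu_j\le p_{j+1}\le\frac{p_1+\dots+p_j}{j}\le\frac{\nu_j}{j}.
\]
So $\nu_j/j$ is non-increasing. Write $\nu=\nu_k$ and $\phi_j(\nu)=\max(\frac12,j\nu/k)$. We have shown that
\begin{equation}
\begin{aligned}
A_j&\ge t_jN\phi_j(\nu)\qquad(0\le j\le k),\\
Z_k&=t_kN(1-\nu),\\
Z_{k+1}&\ge t_{k+1}N\big(1-\tfrac{k+1}{k}\nu\big).
\end{aligned}
\label{grow}
\end{equation}
Let $\Phi(\nu)=\sum_{j<k}t_j\phi_j(\nu)$. This function is non-decreasing, with slope at most $\sum_{j<k}t_j$.

Next, consider a $j$-walk and a different $j'$-walk from the cloud of the same $i\in E$. By Lemma~\ref{walks}:
\begin{itemize}
\item[(a)] if $j+j'<g/2$, their last nodes differ;
\item[(b)] if $j+j'=g/2$ and $j,j'\ge1$, their last edges differ;
\item[(c)] if $j+j'=g/2$ and both walks are marked, their last nodes differ.
\end{itemize}
For (c), note that a common last node would give $\gamma m_i=m_i$, where $\gamma$ is the gain of a cycle of length $g$. This is impossible, as $1-\gamma$ is invertible and $m_i\ne0$.

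\underline{Case:} $g/2$ odd. By (a),
\begin{equation}
N\ge\sum_{j\le k}A_j(i).
\label{packa}
\end{equation}
The last edge of a marked $(k+1)$-walk determines $u_k$, since $c_{k+1}$ is simple. By (a), it therefore determines the walk. By (a) and (c), such a walk ends either at an active node that is not counted in (\ref{packa}), or at the last node of an unmarked $k$-walk. A node of the first kind offers $d$ last edges, and by (b) a node of the second kind offers at most $b$. Hence
\[
Z_{k+1}(i)\le d\Big(N-\sum_{j\le k}A_j(i)\Big)+b\big(A_k(i)-Z_k(i)\big),
\]
or equivalently,
\begin{equation}
N\ge\sum_{j<k}A_j(i)+\frac{A_k(i)+bZ_k(i)+Z_{k+1}(i)}{d}.
\label{packb}
\end{equation}
Sum (\ref{packa}) and (\ref{packb}) over $i\in E$, apply (\ref{grow}), and divide by $N$. This gives
\begin{align*}
e&\ge\Phi(\nu)+t_k\phi_k(\nu),\\
e&\ge\Phi(\nu)+b^{k-1}\phi_k(\nu)+b^k\big(2-\tfrac{2k+1}{k}\nu\big).
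\end{align*}
The first right side is non-decreasing in $\nu$. The second is decreasing, because
\[
\sum_{j<k}t_j+b^{k-1}=2\sum_{j<k}b^j<2b^k .
\]
At $\nu=\rho/2=2k/(3k+1)$, we have $\phi_k(\nu)=\nu=2-\frac{2k+1}{k}\nu$, so both are equal to $\sum_j\ell_j\phi_j(\rho/2)$.

\underline{Case:} $g/2$ even. By (a), the $j$-walks with $j<k$ have distinct last nodes, and no $k$-walk ends at one of them. By (b) and (c), any other active node is the end of at most $d$ of the $k$-walks, and of at most one marked $k$-walk. Thus
\[
N\ge\sum_{j<k}A_j(i)+\max\big(A_k(i)/d,\ Z_k(i)\big).
\]
Summing over $E$ as before, we obtain
\[
e\ge\Phi(\nu)+b^{k-1}\phi_k(\nu),\qquad e\ge\Phi(\nu)+t_k(1-\nu).
\]
The first right side is non-decreasing, and the second is decreasing because $\sum_{j<k}t_j<t_k$. At $\nu=\rho/2=d/(d+1)$, both are again equal to $\sum_j\ell_j\phi_j(\rho/2)$.

In either case, use the first bound if $\nu\ge\rho/2$ and the second otherwise. The result is
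\[
2e\ge\sum_{j=0}^k\ell_j\max(1,\rho j/k).
\]
If $w_{qSC}(F)=2e-1$, then (\ref{fail}) is strict, so $A_0>N/2$ and the last inequality is strict as well. This proves the first inequality of the theorem.

For the second, note that each partial sum $t_0+\dots+t_r$ is at least twice the preceding one. Therefore
\[
\sum_{j=0}^k(k-j)\ell_j=\sum_{r<k}(t_0+\dots+t_r)\le2T,
\]
and so $\sum_j\ell_j\,j/k\ge(1-2/k)T$.
\end{IEEEproof}

\begin{remark}
For $g=8$, the theorem gives $w_{\min}>3d-4$, whereas $T(d,8)=2d$. For $g=6$, it gives only the tree bound.
\end{remark}

\subsection{The factor $4/3$ and its tightness}

The two theorems together give our main result.

\begin{corollary}
{\em Let $G$ have unity edge weights, and let $q$ and $g/2$ be odd. Then, on the $q$-ary symmetric channel,
\[
w_{\min}+1\ge\Big(\frac43-\min\Big\{\frac{2}{3d},\frac4k\Big\}\Big)T(d,g).
\]
In particular, $w_{\min}\ge(\frac43-o(1))T(d,g)$ as $T(d,g)\to\infty$, uniformly in $d\ge3$, $g$ and $q$.}
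\label{main}
\end{corollary}

\begin{IEEEproof}
By (\ref{tree}), $db^k=(d-2)T+2$. Hence Theorem~\ref{odd} gives the factor $\frac43-\frac2{3d}$. Theorem~\ref{nonsing} also applies, and gives the factor $\frac{4k-8}{3k+1}\ge\frac43-\frac4k$. Finally, $T\to\infty$ forces $\max(d,k)\to\infty$.
\end{IEEEproof}

For examples, let $\Gamma$ be a $d$-regular graph with $n$ vertices and girth $g/2$. Let $G_\Gamma$ be the constraint graph with unity edge weights whose variable nodes are the vertices of $\Gamma$ and whose constraint nodes are its edges. It is $d$-left regular and has girth $g$.

\begin{theorem}
{\em Let $q$ be odd. On the $q$-ary symmetric channel, $G_\Gamma$ has $w_{\min}\le(4n+1)/3$. Moreover, the least value of $w_{\min}$ over all $d$-left regular graphs of girth six with unity edge weights is
\[
\Big\lfloor\frac{4d+2}{3}\Big\rfloor\quad\text{or}\quad\Big\lfloor\frac{4d+2}{3}\Big\rfloor+1 .
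\]
Consequently, the constant $4/3$ in Corollary~\ref{main} cannot be increased.}
\label{tight}
\end{theorem}

\begin{IEEEproof}
Give each vertex $v$ two copies $v^+$ and $v^-$, with values $1$ and $-1$. For each edge $uv$, join one copy of the constraint node to $u^+,v^-$ and the other to $u^-,v^+$. This is a codeword in a cover of degree two, with $f_{i,1}=f_{i,-1}=\frac12$ for all $i$. Condition (\ref{fail}) reads $3e\ge2n$. So the weight is $4n/3$ if $3$ divides $n$, and is $2\lceil2n/3\rceil-1\le(4n+1)/3$ otherwise.

For $g=6$, the complete graph $\Gamma=K_{d+1}$ gives $w_{\min}\le(4d+5)/3$, while Theorem~\ref{odd} gives $w_{\min}>(4d-1)/3$ for every graph. The last claim follows since $T(d,6)=d+1$.
\end{IEEEproof}

\begin{remark}
Both parity conditions in Corollary~\ref{main} are needed. If $q$ is even, then $R$ has an element of additive order two, and assigning it to every vertex gives a codeword of $G_\Gamma$ of weight $n$. With $\Gamma=K_{d+1}$ this attains $T(d,6)$. If $\Gamma$ is bipartite, the values $\pm1$ on its two sides give a codeword of weight $n$ for every $q$. With $\Gamma=K_{d,d}$ this attains $T(d,8)$.
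\end{remark}

\subsection{Bound on the AWGN channel under $q$-PAM}

Under $q$-PAM no parity condition is needed, because the non-zero values at a constraint node must be either large or numerous. Let $\kappa_q=\frac12\lceil q^2/2\rceil$.

\begin{theorem}
{\em Let $G$ have unity edge weights over $\mathbb{Z}_q$, with $q\ge3$. Then, on the AWGN channel with $q$-PAM,
\begin{equation}
w_{\min}\ge T(d,g)+(q-2)\sum_{j=0}^{k-1}(d-1)^j ,
\label{pama}
\end{equation}
where the right side equals $\frac q2T(d,g)$ if $g/2$ is even. Furthermore,
\begin{equation}
w_{\min}\ge\Big(\frac1{\kappa_q}+\frac{40q^2\log_2q}{g}\Big)^{-1}T(d,g).
\label{pamb}
\end{equation}}
\end{theorem}

\begin{IEEEproof}
Fix $F$. Let $N_i$ be the number of active nodes in the cloud of $i$, let $S_i$ be the sum of the squares of their values, and let $S=\sum_iS_i\ge N$. The Cauchy--Schwarz inequality within each cloud gives
\begin{equation}
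w_{PAM}(F)\ge S^2\Big/\sum_iN_iS_i .
\label{cs}
\end{equation}

For a constraint node $c$ of $\hat G$ with an active neighbor, let $\psi(c)\ge1$ be the mean of $a(u)^2$ over its active neighbors $u$. Give the charge $\psi(c)$ to each edge between $c$ and an active node. The total charge is $dS$. The values around $c$ add up to a positive multiple of $q$. Hence the edges at $c$ carry a charge of at least $q$ in all, and $\psi(c)\ge\kappa_q$ if $c$ is simple.

Fix $i$, and consider the walks from its cloud with lengths $\lambda=1,\dots,g/2$. No two have the same last edge. Indeed, if they traversed it in the same direction, they would contradict Lemma~\ref{walks}. If they traversed it in opposite directions, we could delete it from one walk. By Lemma~\ref{walks} the result would be the other walk, so the longer walk would backtrack.

There are at least $t_jN_i$ such walks of length $2j-1$. By Lemma~\ref{walks}, those with $1\le j\le k$ end at distinct constraint nodes. If $g/2$ is odd, the walks of length $2k+1$ end at none of these nodes. Counting charges, we find
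\[
dS\ge N_i\Big(q\sum_{j=1}^kt_j+\delta t_{k+1}\Big).
\]
By (\ref{tree}), this says that
\begin{equation}
S\ge N_i\Big(T+(q-2)\sum_{j<k}b^j\Big)
\label{local}
\end{equation}
for every $i$. Together with (\ref{cs}), this proves (\ref{pama}).

For (\ref{pamb}), let $\Lambda=\lceil\log_2\kappa_q\rceil\le2\log_2q$. Write $j=\lceil\lambda/2\rceil$, and note that $\sum_{\lambda=1}^{g/2}t_j=dT$ by (\ref{tree}). The random walk follows a given walk of length $\lambda$ with probability at most $2^{-s_j}/(t_jN)$. Let $C_i$ be the event that $u_0$ lies in the cloud of $i$. Since the last edges are distinct,
\[
dS\ge N\sum_{\lambda=1}^{g/2}t_j\,\mathbb{E}\big[\mathbf 1_{C_i}2^{s_j}\psi(c_j)\big].
\]
Outside $B_j(\Lambda)$ we have $2^{s_j}\psi(c_j)\ge\kappa_q$. Hence $S\ge\kappa_qT(N_i-D_i)$, where
\[
D_i=\frac{N}{dT}\sum_{\lambda=1}^{g/2}t_j\Pr\big(C_i\cap B_j(\Lambda)\big).
\]

The largest value of $j$ is $K=\lceil g/4\rceil$. We have $1/j\le(1+K-j)/K$ and $t_j\le2^{j-K}t_K$, and each $j$ occurs for at most two values of $\lambda$. Thus $\sum_\lambda t_j(K-j)\le4t_K\le4dT$, and Lemma~\ref{stat} gives
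\[
\sum_iD_i\le\frac{N\Lambda}{dT}\sum_{\lambda=1}^{g/2}\frac{t_j}{j}\le\frac{5N\Lambda}{K}\le\frac{20S\Lambda}{g}.
\]
By (\ref{local}), $S_i\le q^2N_i\le q^2S/T$. Therefore
\[
\sum_iN_iS_i\le\frac{S^2}{\kappa_qT}+\sum_iD_iS_i\le\frac{S^2}{T}\Big(\frac1{\kappa_q}+\frac{20q^2\Lambda}{g}\Big),
\]
and (\ref{pamb}) follows from (\ref{cs}).
\end{IEEEproof}

\begin{remark}
The factor in (\ref{pamb}) is close to $\kappa_q$ only when $g$ is large compared with $q^4\log q$. If $\Gamma$ is bipartite, the values $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$ on its two sides give a codeword of $G_\Gamma$ of weight $\kappa_qn$. A limiting factor above $\kappa_q$ would thus improve the Moore bound for regular bipartite graphs of large girth by a constant factor.
\end{remark}

\section{Conclusions}

This paper showed that the values of the non-zero symbols can raise the tree bound by a constant factor. On the $q$-ary symmetric channel, with unity edge weights and with $q$ and $g/2$ odd, the best factor that holds uniformly as $T(d,g)\to\infty$ is $4/3$. Gains were also obtained for graphs whose shortest cycles are non-singular, and for $q$-PAM over $\mathbb{Z}_q$. Optimality was proved only through graphs of girth six. By Theorem~\ref{tight}, it would extend to other girths with $g/2$ odd if regular graphs asymptotically meeting the Moore bound exist. We do not know whether the factor $2d/(d+1)$ is best possible. It would also be useful to find the best bound for non-singular graphs of girth six, and a corresponding improvement for phase shift keying.

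\end{document}
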